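\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Cor}[Prop]{Corollary}
\newtheorem{Def}[Prop]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\co}{\mathfrak{co}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Hor}{\mathcal H}

\title{The Geodesic Hypothesis under Deletion of Landmarks and a Characterization of Kendall's Shape Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geodesic hypothesis for biological growth refers to a choice of landmarks and to a choice of geometry on their shape space. We measure how strongly it depends on the first choice and show that minimizing this dependence settles the second. Consider $k\geq k_0(m)$ landmarks in $\R^m$, $m\geq2$, where $k_0$ is explicit, $k_0(2)=10$ and $k_0(3)=16$. For every smooth Riemannian, Finsler or affine geometry on an open set of shapes, the paths which geodesics induce on some small subset of the landmarks have at least $m(m-1)/2$ more parameters than a family of geodesics can have. The bound is sharp, and it is attained precisely when generic geodesics are locally represented by landmarks moving uniformly along straight lines. Among Riemannian metrics on the space of all full-dimensional shapes, the minimizers are the multiples of the weighted Procrustes metrics. Up to scale, Kendall's metric is the only minimizer invariant under relabelling. In the plane the local Riemannian minimizers are classified as well.
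\end{abstract}

\noindent{\it AMS 2020 Subject Classification:} Primary 62R30; Secondary 53C22, 53B10, 34C14.

\section{Introduction}\label{intro:scn}

This paper addresses the question of which geometry, if any, is the right one for the \emph{geodesic hypothesis} of \cite{LK00}, according to which a growing organism essentially traces a geodesic in a landmark shape space. \cite{H11} made this hypothesis testable by developing asymptotics for mean geodesics, and concluded for poplar leaves, recorded at four landmarks, that two early observations suffice to predict growth. The same premise underlies later longitudinal models such as that of \cite{NHT21}.

As \cite{H11} points out, the hypothesis is tied to a geometry, and already for triangles the hyperbolic geometry of \cite{B86} competes with the spherical geometry of \cite{K84}. Other candidates are the weighted Procrustes metrics (cf.\ \cite{G91}) and metrics induced from diffeomorphism groups (\cite{JMS26}). The hypothesis is also tied to a set of landmarks, and these are chosen by the observer. If it is to be a law of growth, it should remain true when some of them go unrecorded, possibly for another geometry on the smaller shape space.

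We show that for $k\geq k_0(m)$ landmarks in $\R^m$ no smooth geometry meets this requirement, and we determine the geometries that come closest. A geodesic is fixed by a shape and a direction. The path which it induces on a subset of the landmarks may depend on further, hidden parameters. We call their maximal number the \emph{landmark defect} of the geometry. For $k\geq k_0(m)$ the results are as follows.
\begin{enumerate}
\item[(1)] The defect is at least $m(m-1)/2$, on every open set of shapes. Equality holds if and only if generic geodesics are, locally, shapes of landmarks in uniform rectilinear motion (Theorem \ref{main:th}).
\item[(2)] The Riemannian metrics of least defect on the space of all full-dimensional shapes are the multiples of the weighted Procrustes metrics. Those which treat all landmarks alike are the multiples of Kendall's metric (Theorem \ref{global:th}).
\item[(3)] On open sets of planar shapes there are exactly two further types of Riemannian minimizers. They extend Bookstein's hyperbolic metric and the flat metric of Bookstein coordinates (Theorem \ref{planar:th}).
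\end{enumerate}
Thus Kendall's metric is singled out by its behavior under loss of data, in the spirit of the characterization of the Fisher metric by \cite{C82}. No least squares criterion, error model or curvature condition is assumed.

The easy half of (1) is classical in mechanics. Since Tait and Poincar\'e it has been known that the shapes of freely moving particles are not determined by an initial shape and direction, because angular momentum is invisible in shape space; see \cite{Ba11} and \cite{M14}. We have not found in the literature the converse proved here, that every geometry has at least as many hidden parameters and that only free motion has no more. The closest relatives of (2) and (3) are the theorem of \cite{Be65} on metrics with straight geodesics and its versions for circles, due to \cite{Kh80} in the plane and to \cite{T01} for K\"ahler metrics in $\mathbb C^2$. Our argument covers every $m\geq2$ and does not assume the metric to be K\"ahler or Hermitian.

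In Section \ref{defect:scn} the defect is introduced and (1) is proved. The idea is that a small defect forces a single landmark to obey a second order differential equation with many symmetries. Section \ref{metric:scn} treats Riemannian metrics, Section \ref{app:scn} draws consequences for growth studies, and Section \ref{disc:scn} lists what remains open. Two auxiliary results are proved in the appendix.

\section{The Landmark Defect of a Shape Geometry}\label{defect:scn}

Smooth means $C^\infty$. We fix $m\geq 2$, a set of labels $I=\{1,\ldots,k\}$, and the numbers
$$c=\frac{m(m-1)}2,\qquad s=2m+2c+4,\qquad m_0=\max(3,m),\qquad k_0=2m_0+3c+1\,.$$
The group $CO=\R_{>0}\times SO(m)$ has the Lie algebra $\co=\R\Id\oplus\,\so(m)$, of dimension $c+1$.

\paragraph{Shapes and motions}
The shape of a configuration $x=(x_j)_{j\in I}$ of points in $\R^m$ is its class modulo translations and $CO$. By $\Sigma^\circ$ we denote the manifold of \emph{full-dimensional} shapes, those of configurations which affinely span $\R^m$. It is open and dense in Kendall's space $\Sigma_m^k$.

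Call $H\subset I$ \emph{admissible} if $|H|\geq m_0$, and write $x_H=(x_j)_{j\in H}$. The shapes of those $x_H$ which span at least a hyperplane form a manifold $\Sigma^H$ of dimension $m|H|-m-c-1$. Locally, the geodesics of any geometry on $\Sigma^H$ depend on
$$N_H=2\dim\Sigma^H-2=2m|H|-s$$
parameters. In the plane this is the number $4|H|-10$ of \cite{HH09}.

A \emph{motion} is a smooth curve $x(t)$ of configurations. It is \emph{uniform} if every $x_j$ is an affine function of $t$. Two motions have the same oriented, unparametrized shape path if they differ by a \emph{regauging}, that is, by a change of time and a map $x_j(t)\mapsto G(t)x_j(t)+b(t)$ with $G(t)\in CO$. An infinitesimal regauging, or \emph{gauge field}, is a triple $\eta=(\tau,A,b)$ of smooth functions of $t$ with values in $\R$, $\co$ and $\R^m$. It acts on a curve $y$ in $\R^m$ by
$$\eta y=Ay+b-\tau y'\,.$$

The \emph{state} of a motion at time $t_0$ is $(x,v)=(x(t_0),x'(t_0))$. It is \emph{generic} if
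\begin{enumerate}
\item[(G1)] any $m+1$ of the points $x_j$ are affinely independent,
\item[(G2)] the linear map $(\tau,A,b)\mapsto(Ax_j+b-\tau v_j)_{j\in H}$ on $\R\times\co\times\R^m$ is injective for every admissible $H$,
\item[(G3)] any $2m+1$ of the points $(x_j,v_j)\in\R^{2m}$ are affinely independent.
\end{enumerate}
These conditions are open, dense and invariant under regauging. Given (G1), condition (G2) says that no admissible subconfiguration has stationary shape.

\paragraph{Geometries and their hidden parameters}
A \emph{geometry} on a nonempty open set $\mathcal U\subset\Sigma^\circ$ is a spray, i.e.\ a positively homogeneous second order differential equation, which is smooth on the nonzero tangent vectors. Its solutions, taken as oriented unparametrized paths, are the \emph{geodesics}. Riemannian metrics, Finsler metrics and affine connections all define geometries.

Let $x$ be a motion whose shape path is a geodesic and whose state at $t_0$ is generic. A \emph{Jacobi field} $\xi=(\xi_j)_{j\in I}$ is the derivative at $x$ of a smooth one-parameter family of such motions. Every $\eta x$ is a Jacobi field. A geodesic depends smoothly on an initial shape and direction, and on nothing else. Hence the $1$-jet $(\xi(t_0),\xi'(t_0))$ may be prescribed freely, and it determines $\xi$ up to a term $\eta x$.

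For admissible $H$ let $[\xi_H]$ be the normal vector field which $\xi_H$ induces along the shape path of $x_H$ in $\Sigma^H$. It vanishes if and only if $\xi_H=\eta x_H$ for some $\eta$. By (G2) this $\eta$ is unique, and it has zero $1$-jet at $t_0$ if $\xi_H$ does.

\begin{Def}\label{defect:def}
At a generic state let $r_H$ be the dimension of the space of Taylor series at $t_0$ of the fields $[\xi_H]$. The number of \emph{hidden parameters} of $H$ is $e_H=r_H-N_H$. The \emph{landmark defect} of the geometry is the maximum of $e_H$ over all admissible $H$ and all generic states.
\end{Def}

The $1$-jets of the $[\xi_H]$ fill a space of dimension $N_H$, so $e_H\geq0$. If the paths of the landmarks in $H$ are geodesics of some geometry on $\Sigma^H$, then $e_H=0$. The number $r_H$ is an unparametrized version of the observability rank of \cite{HK77}. It is a bounded, lower semicontinuous function of the state. Hence the \emph{regular} states, the generic states near which all $r_H$ are constant, form an open dense set, and the defect is attained on it.

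Near a regular state, represent the geodesics by a smooth family of motions $x(u,t)$, with $u$ in a small ball $\Gamma\subset\R^{N_I}$ and $t$ in a small interval $\mathcal T\ni t_0$. A tangent vector $\delta u$ gives a Jacobi field $\delta x$. Then
$$K_H=\{\delta u:[\delta x_H]=0\mbox{ on }\mathcal T\}$$
is a smooth distribution of codimension $r_H$ on $\Gamma$. To see this, write $[\delta x_H](t)=M(t)\delta u$ in a frame. The spaces $\bigcap_i\ker M^{(i)}(t)$ have constant codimension $r_H$, so they form a smooth bundle. If $w(t)$ is a section, differentiating $M^{(i)}w=0$ shows that $w'$ is a section too. The spaces are therefore independent of $t$ and equal $K_H$. So at a regular state $r_H$ is the dimension of the space of the fields $[\xi_H]$ themselves, that is, the number of parameters of the family of paths in $\Sigma^H$.

\begin{Th}[Least landmark defect]\label{main:th}
Let $k\geq k_0$ and let a geometry on an open set $\mathcal U\subset\Sigma^\circ$ be given.
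\begin{enumerate}
\item[(i)] At every regular state there is an admissible $H$ with $|H|\leq m_0+c$ and $e_H\geq c$. In particular, the defect is at least $c$.
\item[(ii)] The defect equals $c$ if and only if, for all states in an open dense set, the geodesic through the state coincides near that state with the shape path of a uniform motion.
\end{enumerate}
\end{Th}

\paragraph{Two preparations}
Fix a regular state and let $e=\max_He_H$. For admissible $H$ and $L\subset I\setminus H$, let $e(H,L)$ be the rank of the linear map which sends a $1$-jet supported on $L$ to the corresponding field $[\xi_H]$. This rank is nondecreasing in both arguments, and $e_H=e(H,I\setminus H)$. For $j\notin H$ put
$$W_j(H)=\{\xi_j:\xi\mbox{ a Jacobi field with }\xi_H=0\}\,.$$
This space can only shrink as $H$ grows.

\begin{Lem}\label{count:lem}
The following hold.
\begin{enumerate}
\item[(a)] There is a set $L$ with $|L|\leq e$ and $e_{I\setminus L}=e$.
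\item[(b)] If $e(H,L)\geq q$, there is an admissible $J\subset H$ with $|J|\leq m_0+q$ and $e(J,L)\geq q$.
\item[(c)] $\dim W_j(H)=2m+e_{H\cup\{j\}}-e_H$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Take $H$ with $e_H=e$. The $1$-jets at no more than $e$ landmarks suffice to span the image, so $e(H,L)=e$ for some $L$ with $|L|\leq e$. Then $e\geq e(I\setminus L,L)\geq e(H,L)=e$.

(b) Let $J\subsetneq H$ be admissible. As $\eta$ is determined by $\eta x_J$, we have $[\xi_H]=0$ if and only if $[\xi_{J\cup\{j\}}]=0$ for all $j\in H\setminus J$. So whenever $e(J,L)<e(H,L)$, adding a suitable landmark to $J$ raises $e(J,L)$. Start with $|J|=m_0$.

(c) By (G2), $W_j(H)$ is isomorphic to the kernel of the surjection $[\xi_{H\cup\{j\}}]\mapsto[\xi_H]$, which has dimension $r_{H\cup\{j\}}-r_H$.
\end{proof}

Next, let $y''=F(t,y,y')$ be a smooth equation in $\R^m$, defined near $(t_0,y_0,v_0)$. The germ of a gauge field $\eta$ is a \emph{gauge symmetry} if $\eta y$ solves the linearized equation along every solution $y$ near that point. The following is proved in Appendix \ref{ode:app}.

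\begin{Prop}\label{ode:prop}
The gauge symmetries form a space of dimension at most $s-c$. If equality holds, a regauging transforms the equation locally into $y''=0$. The gauge symmetries of $y''=0$ are the triples $(\tau,A_0+\frac12\tau'\Id,b)$ with $\tau$ a polynomial of degree at most two, $A_0\in\co$ constant and $b$ affine; they form a space of dimension $s-c$.
\end{Prop}

\begin{proof}[Proof of Theorem \ref{main:th}]
In Steps 1 to 4 we fix a regular state with $e\leq c$ and show that $e=c$ and that the motion is uniform after a regauging. Let $L$ be any set with $|L|\leq c$ and $e_{I\setminus L}=e$. Lemma \ref{count:lem}(a) provides one.

\emph{Step 1: two reference sets and a test landmark.} By Lemma \ref{count:lem}(b) there is an admissible $J\subset I\setminus L$ with $|J|\leq m_0+c$ and $e(J,L)=e$. Monotonicity gives
\begin{equation}\label{flat:eq}
e_H=e(H,L)=e\qquad\mbox{whenever }J\subset H\subset I\setminus L\,.
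\end{equation}
At least $m_0+c+1$ landmarks lie outside $J\cup L$. Take $m_0$ of them and add the others one at a time. The number of hidden parameters cannot increase $c+1$ times in a row. So there are an admissible $J'$ and a landmark $p\notin J'$, all outside $J\cup L$, with $e_{J'\cup\{p\}}\leq e_{J'}$.

By \eqref{flat:eq} and Lemma \ref{count:lem}(c), the spaces $W_p(J)$ and $W_p(J\cup J')$ have dimension $2m$, and $\dim W_p(J')\leq2m$. Since $W_p(J\cup J')$ lies in the other two,
\begin{equation}\label{W:eq}
W_p(J)=W_p(J')=W_p(J\cup J')=:W\,.
\end{equation}
By regularity the same holds along all nearby geodesics.

The $1$-jet map $W\to\R^{2m}$ at $t_0$ is onto, hence bijective. Indeed, with $H=J\cup J'$ we have $e(H,L\cup\{p\})=e(H,L)$. So any $1$-jet at $p$ can be supplemented on $L$ in such a way that $[\xi_H]=0$. Then $\xi_H=\eta x_H$ where $\eta$ has zero $1$-jet, and $\xi_p-\eta x_p\in W$ has the prescribed $1$-jet.

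\emph{Step 2: a differential equation for the test landmark.} We now fix the gauge by means of $J$. Choose a local section of the configurations over $\Sigma^J$, and a function on $\Sigma^J$ with positive derivative along the path of $J$. Represent every nearby geodesic so that $x_J$ lies in the section and the function takes the value $t$ at time $t$. In this gauge
$$K_H=\{\delta u:\delta x_H=0\}\qquad\mbox{for all }H\supset J\,.$$
In particular $K_{J\cup J'}$ is the common kernel of the differentials of a family of functions on $\Gamma$. Having constant rank, it is integrable. So there are local coordinates $u=(a,z)$ in which $K_{J\cup J'}=\{\delta a=0\}$, and $x_{J\cup J'}$ depends only on $a$ and $t$.

Keep $a$ fixed. The variations of $x_p$ with respect to $z$ form the space $W$. By Step 1 we may restrict $z$ to a $2m$-dimensional submanifold on which $z\mapsto(x_p,x_p')(t_0)$ is a local diffeomorphism. The resulting curves $x_p$ are the solutions of a smooth equation
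\begin{equation}\label{test:eq}
y''=F(t,y,y')\,.
\end{equation}
Along each of them, $W$ is the solution space of the linearized equation.

\emph{Step 3: its symmetries.} If $\delta u\in K_J\cap K_{J'}$, then $\delta x_J=0$ and $\delta x_{J'}=\eta x_{J'}$ for a unique gauge field $\eta$. Let $\mathfrak h$ be the space of these $\eta$. It is determined by the map $a\mapsto x_{J\cup J'}$ and therefore does not depend on $z$. The kernel of $\delta u\mapsto\eta$ is $K_{J\cup J'}$, also on the level of germs. Using \eqref{flat:eq},
\begin{equation}\label{dim:eq}
\dim\mathfrak h\geq r_{J\cup J'}-r_J-r_{J'}=2m|J'|-r_{J'}=s-e_{J'}\,.
\end{equation}
The Jacobi field $\delta x$ vanishes on $J$, and $\delta x-\eta x$ vanishes on $J'$. Hence
\begin{equation}\label{orbit:eq}
\eta x_j\in\begin{cases}W_j(J')&\mbox{if }j\in J,\\ W_j(J)&\mbox{if }j\in J',\\ W_j(J)+W_j(J')&\mbox{otherwise.}\end{cases}
\end{equation}
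By \eqref{W:eq}, $\eta x_p\in W$ for every $z$. So $\mathfrak h$ consists of gauge symmetries of \eqref{test:eq}. Proposition \ref{ode:prop} and \eqref{dim:eq} yield $e_{J'}\geq c$, whence $e_{J'}=e=c$. Moreover, after a regauging, $\mathfrak h$ is the space of all gauge symmetries of $y''=0$.

Since $e_{J'}$ is maximal, $\dim W_j(J')\leq2m$ for all $j\notin J'$. Thus \eqref{W:eq} holds for every landmark outside $J\cup J'\cup L$, and \eqref{orbit:eq} shows that $\dim\mathfrak hx_j\leq2m$ for all $j\notin L$. But $\mathfrak hx_j$ contains the $2m$-dimensional space of affine functions, and it contains $x_j$, which arises from $\eta=(0,\Id,0)$. Hence $x_{I\setminus L}$ is uniform in this gauge.

\emph{Step 4: the landmarks in $L$.} Steps 1 to 3 apply, with the same $L$, at all nearby states. So every nearby geodesic motion has the form $x_j=G\,(y_j\circ\sigma)+b$ for $j\notin L$, with $y_j$ affine. Differentiating twice shows that at each time
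$$x_j''-Cx_j',\qquad\mbox{where }C=2G'G^{-1}+(\sigma''/\sigma')\Id\,,$$
is an affine function of $x_j$, the same for all $j\notin L$. By (G3), $C$ is a smooth function of the $2$-jets of any $2m+1$ landmarks outside $L$.

Let $\Omega$ be the skew part of $C/2$ at $t_0$. A regauging with trivial $1$-jet does not change $\Omega$, so $\Omega$ is a smooth function of the state. Fix $l\in L$. For $B\in\so(m)$, replacing each $v_j$ by $v_j+B(x_j-x_l)$ turns $\Omega$ into $\Omega+B$ and leaves the data of $l$ unchanged. Consequently there is a set $L'\not\ni l$ with $|L'|\leq c$ such that $d\Omega$ maps the $1$-jets supported on $L'$ onto $\so(m)$.

The set $H=I\setminus(L\cup L')$ has at least $2m+1$ elements. Suppose that $\xi$ has its $1$-jet supported on $L'$ and that $[\xi_H]=0$. Then some $\xi-\eta x$ has the same $1$-jet and vanishes on $H$, so $d\Omega$ annihilates this $1$-jet. Therefore $e(H,L')\geq c$, which gives $e_{I\setminus L'}=c$. By Steps 1 to 3, applied to $L'$, the motion $x_{I\setminus L'}$ is uniform in some gauge.

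Return to the gauge in which $x_{I\setminus L}$ is uniform. The differences $x_i-x_j$ with $i,j\notin L'$ lie in a space of functions of dimension $2m$, since this property is preserved by regauging. By (G3), those with $i,j\in H$ already span the affine functions. As $l\notin L'$, the curve $x_l$ is affine too. Thus $x$ is uniform.

\emph{Step 5: conclusion.} We have shown that $e\geq c$ at every regular state, and (i) follows from Lemma \ref{count:lem}(b). We have also shown that if the defect is $c$, the geodesic through every regular state comes from a uniform motion.

Conversely, suppose that this is so on an open dense set of generic states. There $\Omega$ is defined and smooth as in Step 4, and the geodesic through $(x,v)$ is the shape path of $x+(t-t_0)(v-\Omega x)$. Along a uniform representative, every Jacobi field is therefore affine in $t$ up to a term $\eta x$. The affine fields on $H$ form a space of dimension $2m|H|$. By (G2), the gauge symmetries of $y''=0$ contribute a subspace of dimension $s-c$ on which $[\xi_H]=0$. So $e_H\leq c$ on a dense set, and by semicontinuity at all generic states.
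\end{proof}

\paragraph{Few landmarks in the plane}
For $m=2$ the lower bound on the defect holds as soon as a landmark can be deleted.

\begin{Prop}\label{four:prop}
For $m=2$ and $k\geq4$, every geometry has defect at least $1$.
\end{Prop}

\begin{proof}
Suppose that the defect is zero, and fix a configuration $z\in\mathbb C^k$ over $\mathcal U$ satisfying (G1). For a triangle $H$, consider the signed curvature of its shape path in a holomorphic chart. Its derivative with respect to the velocities outside $H$ vanishes at generic states, hence wherever the curvature is defined. So it depends only on the oriented direction of that path.

The functions
$$u=\log\frac{z_3-z_1}{z_2-z_1},\qquad w=\log\frac{z_4-z_1}{z_2-z_1},\qquad w-u$$
are charts for the triangles $123$, $124$ and $134$. Prescribe $u'=\alpha\zeta$ and $w'=\beta\zeta$ with $|\zeta|=1$ and $0<\alpha<\beta$. The three curvatures $\kappa_1,\kappa_2,\kappa_3$ do not depend on $\alpha,\beta$, and comparing normal accelerations gives $\beta^2\kappa_2-\alpha^2\kappa_1=(\beta-\alpha)^2\kappa_3$. Hence all three vanish.

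So the paths of $123$ have zero curvature in the chart $u$, in every direction. Exchanging the labels $1$ and $2$, the same holds in the chart $f(u)=\log(1-e^u)$. This forces $\im(\zeta f''/f')=0$ for all $\zeta$, contradicting $f''=-e^u/(1-e^u)^2\neq0$.
\end{proof}

\section{The Riemannian Metrics of Least Defect}\label{metric:scn}

Let $n=k-1$ and identify the centered configurations with $E=\R^{m\times n}$ by means of a Helmert matrix. The matrices of rank $m$ form a principal $CO$-bundle $\pi:E^\circ\to\Sigma^\circ$. For $k\geq k_0$ the set $E^\circ$ is connected.

\begin{Def}
For an $SO(m)$-invariant positive definite quadratic form $Q$ on $E$, the \emph{weighted Procrustes metric} $g_Q$ assigns to $d\pi_X(V)$ the squared length
$$\min_{A\in\co}\frac{Q(V-AX)}{Q(X)}\,.$$
\emph{Kendall's metric} is the case $Q(X)=\tr(XX^T)$.
\end{Def}

For $m\geq3$ the invariant forms are $\tr(X\Lambda X^T)$ with $\Lambda$ symmetric. For $m=2$ they are the Hermitian forms on $E=\mathbb C^n$.

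\begin{Th}[Characterization of Kendall's metric]\label{global:th}
Let $k\geq k_0$. A smooth Riemannian metric on $\Sigma^\circ$ has the least possible defect $c$ if and only if it is a constant multiple of a weighted Procrustes metric. It has defect $c$ and is invariant under all permutations of the landmarks if and only if it is a constant multiple of Kendall's metric.
\end{Th}

The proof rests on a local statement, established in Appendix \ref{parallel:app}. Let $A_0=\Id$, let $A_1,\ldots,A_c$ be a basis of $\so(m)$, and let $D$ denote ordinary differentiation in $E$. Given a principal connection, we identify tangent vectors of $\Sigma^\circ$ with their horizontal lifts, and write $A\star V$ for the horizontal part of $AV$.

\begin{Prop}\label{parallel:prop}
Let $k\geq k_0$ and let $g$ be a Riemannian metric of defect $c$ on an open set $\mathcal U\subset\Sigma^\circ$, with Levi-Civita connection $\nabla$. Then $g$ canonically determines a principal connection on $\pi^{-1}(\mathcal U)$, with horizontal spaces $\Hor_X$, and smooth functions $P^{ab}=P^{ba}$, $0\leq a,b\leq c$, with the following properties.
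\begin{enumerate}
\item[(a)] For horizontal lifts $V,Y$ of vector fields,
$$D_VY=\nabla_VY+\sum_ah^a(V,Y)A_aX,\qquad h^a(V,Y)=-\sum_bP^{ab}g(A_b\star V,Y)\,.$$
For $a\geq1$ the form $h^a$ is skew and $P^{0a}=0$.
\item[(b)] With a $g$-orthonormal basis $(V_i)$ of $\Hor_X$, the map
$$\Pi(X)=\sum_iV_i\otimes V_i+\sum_{a,b}P^{ab}A_aX\otimes A_bX\;\in E\otimes E$$
is $CO$-equivariant and constant along horizontal curves.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of Theorem \ref{global:th}]
The geodesics of $g_Q$ are the images of the horizontal great circles of the sphere $\{Q=1\}$. Great circles are central projections of straight lines, so $g_Q$ has defect $c$ by Theorem \ref{main:th}.

Conversely, let $g$ have defect $c$. Fix $X_0\in E^\circ$ and put $\Pi_0=\Pi(X_0)$. Every fiber can be reached from $X_0$ along a horizontal curve, so $\Pi$ takes its values in the $CO$-orbit of $\Pi_0$. Dividing by the Euclidean norm gives a continuous equivariant map $E^\circ\to SO(m)/S$, where $S$ is the stabilizer of $\Pi_0$ in $SO(m)$.

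The map $R\mapsto RX_0$ from $SO(m)$ to $E^\circ$ is null-homotopic. To see this, use $n\geq2m$ to choose $X_1\in E^\circ$ with rows orthogonal to those of $X_0$, and consider $RX_0\cos t+X_1\sin t$. Hence the projection $SO(m)\to SO(m)/S$ is null-homotopic. By homotopy lifting, the identity of $SO(m)$ is homotopic to a map into a single coset of $S$. A map of degree one is onto, so $S=SO(m)$. Thus $\Pi_0$ is $SO(m)$-invariant, and $\Pi=\rho\,\Pi_0$ with a positive function $\rho$.

The range of $\Pi_0$, viewed as a map $E^*\to E$, is a $\co$-invariant subspace containing every $\Hor_X$. Restriction to $\ker X_0$ maps $\Hor_{X_0}$ onto all $m\times(n-m)$ matrices, so the range contains some $X\in E^\circ$. It then contains $\co X+\Hor_X=E$. Hence $\Pi_0$ is the inverse of a nondegenerate invariant quadratic form $Q$.

Inverting the formula for $\Pi$, we find that $\Hor_X$ is the $Q$-orthogonal complement of $\co X$, that $g=Q/\rho$ on $\Hor_X$, and that $Q(X)=\rho/P^{00}\neq0$. Both $\rho$ and $Q(X)$ are constant along horizontal curves, and their ratio is $CO$-invariant. So $P^{00}$ is constant, and
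\begin{equation}\label{gQ:eq}
g(V,V)=\frac{Q(V)}{P^{00}\,Q(X)}\qquad\mbox{for }V\perp_Q\co X\,.
\end{equation}
As $Q$ has no zero on the connected dense set $E^\circ$, it is semidefinite. Being nondegenerate and positive on $\Hor_X$, it is positive definite. So $g=g_Q/P^{00}$.

If a permutation of the landmarks preserves $g$, it preserves the canonical map $\Pi$, and hence multiplies $Q$ by a positive number. This number is $1$ because the permutation has finite order. The representation of the symmetric group on $\R^n$ is irreducible over $\mathbb C$, so invariance under all permutations makes $\Lambda$ scalar. Conversely, Kendall's metric is invariant under permutations.
\end{proof}

\paragraph{Local geometries of planar shapes}
Bookstein's geometries are defined only on parts of the shape space. They reappear if the global assumption is dropped.

\begin{Th}\label{planar:th}
Let $m=2$ and $k\geq10$. A smooth Riemannian metric on a connected open set $\mathcal U\subset\Sigma^\circ$ has defect $1$ if and only if it is of one of the following types.
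\begin{enumerate}
\item[(i)] A constant multiple of a weighted Procrustes metric.
\item[(ii)] A constant multiple of the complex hyperbolic metric $-Q(V)/Q(X)$, $V\perp_Q\mathbb CX$, where $Q$ is Hermitian of signature $(n-1,1)$ and negative on $\pi^{-1}(\mathcal U)$.
\item[(iii)] A metric of constant curvature whose geodesics are locally straight lines in the coordinates $X/\ell(X)$, for a complex linear form $\ell$.
\end{enumerate}
\end{Th}

With $\ell=z_2-z_1$, type (iii) contains the Euclidean metric in Bookstein coordinates. For triangles, the formula in (ii) gives the hyperbolic plane of \cite{B86}.

\begin{proof}
In all three cases the geodesics are locally images of straight lines in $E$; in case (ii) they lift to $X\cosh t+V\sinh t$. So the defect is $1$.

Conversely, apply Proposition \ref{parallel:prop} with $A_1=i$. As before, $\Pi$ takes its values in a single $CO$-orbit.

Suppose that $P^{11}(X_0)\neq0$ for some $X_0$. Then $h^1\neq0$ at $X_0$, so there are horizontal lifts $V,Y$ such that the vertical part of $[V,Y]$ at $X_0$ is a nonzero multiple of $iX_0$. All horizontal derivatives of $\Pi$ vanish, and so does $D_{[V,Y]}\Pi$. Hence $D_{iX_0}\Pi=0$, which means that $\Pi_0=\Pi(X_0)$ is rotation invariant, and $\Pi=\rho\,\Pi_0$. The range of $\Pi_0$ is a complex subspace containing $\Hor_{X_0}$ and $iX_0$, so it equals $E$. We obtain \eqref{gQ:eq} as above, with a Hermitian form $Q$ which is positive on the orthogonal complement of $\mathbb CX$. The sign of $Q(X)$ decides between (i) and (ii).

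Suppose instead that $P^{11}$ vanishes identically. Then $h^1=0$. Since also $D_VX=V$ and $D_XV=V$, the hyperplane field $\Hor_X\oplus\R X$ is parallel along itself. Its leaves are therefore open pieces of real hyperplanes $\{\im\ell=0\}$, with $\ell(X)\neq0$ because $iX$ is transversal. Horizontal lifts of geodesics stay in a leaf and satisfy $X''\in\R X$. So they are straight in the coordinates $X/\ell(X)$, and by Beltrami's theorem the curvature is constant.
\end{proof}

\section{Consequences for the Analysis of Growth}\label{app:scn}

\paragraph{Prediction from two observations}
Hidden parameters limit prediction even when there is no measurement error.

\begin{Cor}\label{two:cor}
Let $k\geq k_0$, let any geometry be given, and let $x$ be a geodesic motion with a regular state at $t_0$. Then there is an admissible set $H$ of at most $m_0+c$ landmarks with the following property. For all $t_1<t_2$ close to $t_0$ there is a $c$-parameter family of geodesics whose paths in $\Sigma^H$ all pass through the shapes of $x_H(t_1)$ and $x_H(t_2)$ and have pairwise different continuations.
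\end{Cor}

\begin{proof}
Take $H$ from Theorem \ref{main:th}(i) and fix the gauge by means of $H$, as in Step 2. The map $u\mapsto x_H(u,\cdot)$ has constant rank $r_H$, also after restriction to any subinterval of $\mathcal T$. So the paths form locally an $r_H$-dimensional manifold, and nearby ones differ after $t_2$. Passing through the two shapes imposes $N_H$ equations. These are independent for $t_1,t_2$ near $t_0$, because value and difference quotient converge to the $1$-jet. A manifold of dimension $e_H\geq c$ remains.
\end{proof}

\paragraph{The hidden parameter in the plane}
For $m=2$ the missing quantity can be written down.

\begin{Prop}\label{circle:prop}
Let $z+tv$ be the centered configuration of a set $H$ of planar landmarks in uniform motion, with $\|z\|=1$. Write $v=(\lambda+i\omega)z+w$ with $\lambda,\omega\in\R$ and $w$ Hermitian orthogonal to $z$, and suppose that $w\neq0$. Then the shape path lies on a circle in a complex projective line, with geodesic curvature $2|\omega|/\|w\|$ in Kendall's metric. Any three distinct shapes on this circle determine it.
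\end{Prop}

\begin{proof}
The shape at time $t$ is that of $z+\zeta(t)w/\|w\|$, where $\zeta(t)=t\|w\|/(1+(\lambda+i\omega)t)$ is a M\"obius transformation of $t$. The projective line is totally geodesic and carries the round metric $|d\zeta|^2/(1+|\zeta|^2)^2$. The curvature of the circle is thus $|\im\zeta''(0)|/\zeta'(0)^2$. Two shapes determine the projective line, and a third determines the circle in it.
\end{proof}

Here $\omega$ is the angular momentum of the recorded landmarks. Along a Kendall geodesic the angular momentum of the complete configuration vanishes, but that of a part in general does not.

\paragraph{Conclusion}
For $k\geq k_0$ the results may be summarized as follows.
\begin{enumerate}
\item[(a)] No choice of smooth geometries makes the geodesic hypothesis hold, on an open set of initial conditions, both for a configuration and for all of its parts.
\item[(b)] In every geometry, two observations fail to determine the growth of some part, which has at most four landmarks in the plane and at most six in space.
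\item[(c)] Among smooth Riemannian metrics on all full-dimensional shapes which treat the landmarks alike, Kendall's is, up to scale, the only one with the least number of hidden parameters.
\end{enumerate}

\section{Discussion}\label{disc:scn}

Our results do not contradict the empirical findings of \cite{H11}. The hypothesis may hold for one particular set of landmarks, for a thin set of growth directions, or to a good approximation. What fails is the transfer from one landmark scheme to another. A hypothesis which is preserved under deletion is that of uniform motion, without the constraint on angular momentum. In the plane it replaces geodesics, with $4k-10$ parameters, by the circles of Proposition \ref{circle:prop}, with $4k-9$. This gives a structural reason for fitting small circles, which \cite{JFM11} introduced for their flexibility.

Three questions are left open. First, $k_0$ comes from a crude count and is probably not optimal. For $k<k_0$ we have proved only the planar lower bound of Proposition \ref{four:prop}, and no rigidity. Secondly, for $m\geq3$ we have classified only the globally defined Riemannian minimizers, although Proposition \ref{parallel:prop} applies locally as well. Thirdly, the defect counts parameters and does not measure the size of their effect. It would be of interest to know whether a metric in which all but $c$ hidden parameters have small effect must be close to a minimizer.

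\appendix

\section{Proof of Proposition \ref{ode:prop}}\label{ode:app}

The statement is a counterpart, for gauge fields, of the classical fact that $y''=0$ is the second order system with the most point symmetries (Lie for one equation; see \cite{F95} for systems). We need the bound within this smaller class, and the equivalence by a regauging, so we argue directly.

\begin{proof}
The gauge symmetries are the point symmetries of the form $\tau\partial_t+(Ay+b)\partial_y$. They form a Lie algebra $\mathfrak g$, and they are characterized by the identity
\begin{multline}\label{det:eq}
A''y+b''+(2A'-\tau'')v+(A-2\tau')F\\
=\tau F_t+F_y(Ay+b)+F_v\big(A'y+b'+(A-\tau')v\big)
\end{multline}
near $(t_0,y_0,v_0)$. For $F=0$ this gives the list in the proposition.

\emph{The bound.} If $\eta\in\mathfrak g$ has zero $1$-jet at $t_0$, then so has $\eta y$ for every solution $y$. Hence $\eta y=0$ for all nearby solutions, and $\eta=0$. So $\mathfrak g$ is finite dimensional, and for all $t$ near $t_0$ it injects into the $s$-dimensional space of $1$-jets at $t$. From now on $t$ is near $t_0$.

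Evaluating \eqref{det:eq} at $y_0$ and varying $v$ gives the following implication at time $t$:
\begin{equation}\label{coriolis:eq}
\tau=\tau'=0,\quad A=0,\quad b=0,\quad A'y_0+b'=0\qquad\Longrightarrow\qquad 2A'=\tau''\Id\,.
\end{equation}
The $1$-jets which satisfy the left hand side and have $A'$ skew form a space of dimension $c$. By \eqref{coriolis:eq} it meets the image of $\mathfrak g$ only in $0$. Hence $\dim\mathfrak g\leq s-c$.

\emph{Equality implies linearity.} Assume that $\dim\mathfrak g=s-c$. The two spaces are then complementary, so $\tau(t)$ and $\tau'(t)$ can be prescribed freely within $\mathfrak g$. By Lie's theorem, a finite dimensional Lie algebra of germs of vector fields on the line, not all vanishing at the base point, has dimension at most three. Therefore $\mathfrak k=\{\eta\in\mathfrak g:\tau\equiv0\}$ has dimension at least $2m+c+1$.

Evaluation at $t$ is a homomorphism from $\mathfrak k$ to the similarity algebra $\mathfrak s=\co\ltimes\R^m$, which has dimension $m+c+1$. Let $\mathfrak k_t$ be its kernel. By \eqref{coriolis:eq}, the map $\eta\mapsto A'(t)y_0+b'(t)$ is injective on $\mathfrak k_t$. So $\dim\mathfrak k_t=m$, and evaluation is onto. It follows that the derivatives at $t$ of the elements of $\mathfrak k_t$ form an $m$-dimensional ideal of $\mathfrak s$. Every nonzero ideal of $\mathfrak s$ contains all translations, because $\co$ acts faithfully and irreducibly on $\R^m$. So this ideal consists exactly of the translations.

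Consider the $2m$-dimensional ideal $\mathfrak n=\{\eta\in\mathfrak k:A(t_0)=0\}$ of $\mathfrak k$. We have $[\mathfrak n,\mathfrak n]\subset\mathfrak k_{t_0}$. Moreover $[\mathfrak n,\mathfrak k_{t_0}]=0$, as these brackets have zero $1$-jet at $t_0$. So for $\eta\in\mathfrak n$ the operator $\operatorname{ad}\eta$ is nilpotent on $\mathfrak k$. Evaluating at any $t$ shows that $A(t)$ is nilpotent, and being a normal matrix it vanishes.

Thus $\mathfrak n$ consists of pure translations $b(t)$, with arbitrary $1$-jet at $t_0$. Adding them to one solution $y_*$ yields all nearby solutions. After subtracting $y_*$ the equation is linear, $y''=C_1(t)y'+C_0(t)y$.

\emph{Removing the coefficients.} For $\eta\in\mathfrak k$, the coefficient of $v$ in \eqref{det:eq} gives $[C_1,A]=2A'\in\co$, and $A(t)$ ranges over all of $\co$. For skew $A$, its commutator with the symmetric part of $C_1$ is then a symmetric traceless element of $\co$, hence zero. So that symmetric part is scalar and $C_1\in\co$. The regauging $y=G\tilde y$ with $2G'=C_1G$ removes $C_1$.

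With $C_1=0$, the coefficients of $v$ and $y$ in \eqref{det:eq} read
$$2A'=\tau''\Id,\qquad A''+[A,C_0]=2\tau'C_0+\tau C_0'\,.$$
Taking $\eta\in\mathfrak k$ shows that $C_0$ commutes with $\co$, so its symmetric part is scalar. Taking $\eta\in\mathfrak g$ with $\tau(t)=0$ and $\tau'(t)=1$ shows that its skew part vanishes. The solutions are therefore $\varphi_1(t)a_1+\varphi_2(t)a_2$, with $a_1,a_2\in\R^m$ and two real functions with nonzero Wronskian and $\varphi_1(t_0)>0$. Dividing by $\varphi_1$ and using $\varphi_2/\varphi_1$ as time gives $y''=0$.
\end{proof}

\section{Proof of Proposition \ref{parallel:prop}}\label{parallel:app}

At a point $X\in E^\circ$, write $\bar V$ for the restriction of $V\in E$ to $\ker X$, viewed as an $m\times(n-m)$ matrix. The map $V\mapsto\bar V$ is onto, commutes with left multiplication, and vanishes on all matrices $AX$. In particular it is defined on $T_{\pi(X)}\Sigma^\circ=E/\co X$. The following division lemma will be used twice; its complex quadratic case is Lemma 9 of \cite{T01}.

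\begin{Lem}\label{div:lem}
Let $V\mapsto\bar V$ be a linear map from a finite dimensional vector space onto the $m\times q$ matrices, $q>m$. Let $f$ be a homogeneous polynomial map of degree $d\geq1$ such that $f(V)\in\co\,\bar V$ on a nonempty open set. Then $f(V)=A(V)\bar V$ for all $V$, with a unique $\co$-valued homogeneous polynomial $A$ of degree $d-1$.
\end{Lem}

\begin{proof}
On that open set, where $\bar V$ has rank $m$, the factor $A(V)$ is unique. By Cramer's rule, its product with any maximal minor of $\bar V$ is a polynomial. Two different maximal minors are coprime, so $A$ is a polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{parallel:prop}]
\emph{Step 1: the connection.} Let $\beta$ be the Hessian of $\pi$ with respect to $D$ and $\nabla$. The covariant acceleration of a curve $\pi(X(t))$ is then $d\pi(X'')+\beta(X',X')$. Differentiating $d\pi_X(AX)=0$ gives
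\begin{equation}\label{beta:eq}
\beta(AX,V)=-d\pi(AV)\qquad\mbox{for }A\in\co\,.
\end{equation}
By Theorem \ref{main:th}(ii), for $(X,V)$ in an open dense set there is $A\in\co$ such that the line $X+tY$, with $Y=V+AX$, projects to a geodesic path for small $t$. Then $\beta(Y,Y)\in\R\,d\pi(Y)$. Adding a scalar to $A$ does not change the path, and by \eqref{beta:eq} we can thereby achieve $\beta(Y,Y)=0$. Expanding this equation and restricting to $\ker X$ gives $\bar\beta(V,V)=2A\bar V$. By Lemma \ref{div:lem},
\begin{equation}\label{omega:eq}
\bar\beta_X(V,V)=-2\,\omega_X(V)\bar V\qquad\mbox{for all }V\in E,
\end{equation}
with a linear map $\omega_X:E\to\co$. This holds at first for a dense set of $X$. The right hand side is the image of $\omega_X$ under an injective smooth bundle map, so \eqref{omega:eq} holds for all $X$, with a unique smooth $\omega$.

By uniqueness $\omega$ is equivariant. Polarizing \eqref{omega:eq} and using \eqref{beta:eq} gives $\omega_X(AX)=A$. So $\Hor=\ker\omega$ is a principal connection. The vectors $Y$ above equal $V-\omega(V)X$ whenever $\bar V$ has rank $m$, and these are dense in $\Hor$. Hence $\beta$ vanishes on $\Hor\times\Hor$. For horizontal lifts this means
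$$D_VY=\nabla_VY+h(V,Y)X,\qquad h(V,Y)=-(D_V\omega)(Y)\in\co\,.$$

For a dense set of horizontal $Y$, the matrix $\bar Y$ has rank $m$ and the line $X+tY$ projects to a geodesic path. By \eqref{omega:eq}, $\omega_{X+tY}(Y)$ is then scalar for small $t$. Differentiating in $t$ shows that $h(Y,Y)$ is scalar, and by continuity this holds for all horizontal $Y$. Thus
$$h=-\kappa\Id+\mu\,,$$
where $\kappa$ is a real symmetric form and $\mu=\sum_a\mu^aA_a$ is a skew form with values in $\co$.

\emph{Step 2: the curvature.} Let $V,Y,Z$ be horizontal lifts. The vertical part of $[Y,V]$ is $2\mu(Y,V)X$, and $D_{AX}Z=AZ$ by equivariance. Taking horizontal parts in $D_YD_VZ-D_VD_YZ=D_{[Y,V]}Z$ gives the following analogue of the formula of \cite{ON66} for the curvature of $\nabla$:
$$R(Y,V)Z=-h(V,Z)\star Y+h(Y,Z)\star V+2\mu(Y,V)\star Z\,.$$
With $\theta=\kappa\Id+3\mu=\sum_a\theta^aA_a$ we obtain
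$$R(Y,V)V=\kappa(V,V)\,Y-\theta(V,Y)\star V\,.$$
The operator $Y\mapsto R(Y,V)V$ is self-adjoint. So $\sum_a\theta^a(V,Y)\,g(A_a\star V,Z)$ is symmetric in $Y$ and $Z$. If $\bar V$ has rank $m$, the vectors $A_a\star V$ are linearly independent, and Cartan's lemma gives
$$\theta^a(V,\cdot)=\sum_bT^{ab}g(A_b\star V,\cdot),\qquad T^{ab}=T^{ba}\,.$$
The $g$-dual vector of the left hand side is linear in $V$, and its restriction to $\ker X$ is $(\sum_bT^{ab}A_b)\bar V$. By Lemma \ref{div:lem} with $d=1$, the $T^{ab}$ do not depend on $V$, and the identity holds for all $V\in\Hor_X$. Being uniquely determined by it, the $T^{ab}$ are smooth in $X$ and form an equivariant tensor.

Let $a\geq1$ and $B=\sum_bT^{ab}A_b$. Since $\theta^a=3\mu^a$ is skew, the operator $V\mapsto B\star V$ is skew-adjoint and has imaginary spectrum. The same is then true of the spectrum of its quotient $\bar V\mapsto B\bar V$. All eigenvalues of $B$ have real part $T^{a0}$, so $T^{a0}=0$. By symmetry of $T$ we get $\theta^0=T^{00}g$, that is, $\kappa=T^{00}g$ and $\mu^0=0$. This proves (a), with
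$$P^{00}=T^{00},\qquad P^{0a}=0,\qquad P^{ab}=-T^{ab}/3\quad(a,b\geq1)\,.$$

\emph{Step 3: constancy of $\Pi$.} Equivariance is clear from the construction. For horizontal $Y$, decompose $D_Y\Pi$ according to $E=\Hor_X\oplus\co X$, using a local orthonormal frame of horizontal lifts $V_i$. The component in $\Hor\otimes\Hor$ is $\nabla_Y(g^{-1})=0$. The component in $\Hor\otimes\co X$ is
$$\sum_a\Big(\sum_ih^a(Y,V_i)V_i+\sum_bP^{ab}A_b\star Y\Big)\otimes A_aX\,,$$
which vanishes by (a). Since $\Pi$ is symmetric,
$$D_Y\Pi=\sum_bS^b(Y)X\otimes A_bX$$
with $\co$-valued linear forms $S^b$.

Fix $X$ and $Y\in\Hor_X$, and let $V\in\Hor_X$ satisfy $\mu(Y,V)=0$. Extend both to horizontal lifts. Then $[Y,V]$ is horizontal at $X$, so $D_YD_V\Pi-D_VD_Y\Pi=D_{[Y,V]}\Pi$ has no component in $\Hor\otimes\co X$ there. This says that
$$S^b(V)\star Y=S^b(Y)\star V\qquad\mbox{for all }b\,.$$
Let $N\subset\ker X\cap\ker Y$ be a subspace of dimension $q=n-2m\geq3c$. Restriction to $N$ yields $S^b(Y)\,V|_N=0$.

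As $\mu^0=0$, the condition $\mu(Y,V)=0$ consists of at most $c$ linear equations. So the matrices $V|_N$ fill a subspace of codimension at most $c$ in $\R^{m\times q}$. The matrices of rank less than $m$ have codimension $q-m+1\geq3c-m+1>c$. Hence $V$ can be chosen with $V|_N$ of rank $m$. Therefore $S^b(Y)=0$ for all $b$, which proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbour(2011)]{Ba11}
Barbour, J., 2011. Shape dynamics. An introduction. arXiv:1105.0183.

\bibitem[Beltrami(1865)]{Be65}
Beltrami, E., 1865. Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette. Ann. Mat. Pura Appl. 7, 185--204.

\bibitem[Bookstein(1986)]{B86}
Bookstein, F.L., 1986. Size and shape spaces for landmark data in two dimensions. Statist. Sci. 1, 181--222.

\bibitem[Chentsov(1982)]{C82}
Chentsov, N.N., 1982. Statistical Decision Rules and Optimal Inference. American Mathematical Society, Providence.

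\bibitem[Fels(1995)]{F95}
Fels, M.E., 1995. The equivalence problem for systems of second-order ordinary differential equations. Proc. London Math. Soc. 71, 221--240.

\bibitem[Goodall(1991)]{G91}
Goodall, C., 1991. Procrustes methods in the statistical analysis of shape. J. Roy. Statist. Soc. Ser. B 53, 285--339.

\bibitem[Hermann and Krener(1977)]{HK77}
Hermann, R., Krener, A.J., 1977. Nonlinear controllability and observability. IEEE Trans. Automat. Control 22, 728--740.

\bibitem[Huckemann(2011)]{H11}
Huckemann, S., 2011. Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. Ann. Statist. 39, 1098--1124. arXiv:1009.3203.

\bibitem[Huckemann and Hotz(2009)]{HH09}
Huckemann, S., Hotz, T., 2009. Principal component geodesics for planar shape spaces. J. Multivariate Anal. 100, 699--714.

\bibitem[Joshi et~al.(2026)]{JMS26}
Joshi, S., Michor, P.W., Sommer, S., 2026. Landmark shape spaces with induced metrics. arXiv:2607.28064.

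\bibitem[Jung et~al.(2011)]{JFM11}
Jung, S., Foskey, M., Marron, J.S., 2011. Principal arc analysis on direct product manifolds. Ann. Appl. Stat. 5, 578--603.

\bibitem[Kendall(1984)]{K84}
Kendall, D.G., 1984. Shape manifolds, Procrustean metrics, and complex projective spaces. Bull. London Math. Soc. 16, 81--121.

\bibitem[Khovanskii(1980)]{Kh80}
Khovanskii, A.G., 1980. Rectification of circles. Sibirsk. Mat. Zh. 21, 221--226.

\bibitem[Le and Kume(2000)]{LK00}
Le, H., Kume, A., 2000. Detection of shape changes in biological features. J. Microscopy 200, 140--147.

\bibitem[Mercati(2014)]{M14}
Mercati, F., 2014. A shape dynamics tutorial. arXiv:1409.0105.

\bibitem[Nava-Yazdani et~al.(2021)]{NHT21}
Nava-Yazdani, E., Hege, H.-C., von Tycowicz, C., 2021. A hierarchical geodesic model for longitudinal analysis on manifolds. arXiv:2111.15371.

\bibitem[O'Neill(1966)]{ON66}
O'Neill, B., 1966. The fundamental equations of a submersion. Michigan Math. J. 13, 459--469.

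\bibitem[Timorin(2001)]{T01}
Timorin, V., 2001. K\"ahler metrics whose geodesics are circles. arXiv:math/0112053.

\end{thebibliography}
\end{document}
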